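# Transmission Noise Identifies Gaussian Networks with Arbitrary Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the network model of Dezfouli, Bonilla and Nock, in which nodes carry Gaussian process trends with a common kernel and exchange noisy signals instantaneously along weighted arcs. We show that one observed time series determines the network, with no assumption of acyclicity, sparsity or stability. For known hyperparameters we describe every equivalence class exactly, and deduce that on every directed graph almost all weights are identifiable. If the graph has three disjoint arcs, this remains true when the kernel and both noise variances are unknown, and these are identified as well. The exact posterior is therefore consistent. Finally, for known hyperparameters and a class of random networks that includes the model's own prior, a spectral algorithm recovers every arc from polynomially many observations in polynomial time.

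## 1 Introduction

Gene regulation, brain activity and regional prices all involve feedback, often on a time scale faster than that of the measurements. The usual description of such a system is a linear model $x=Bx+\text{noise}$, where $B_{ij}$ is the weight of the arc from node $j$ to node $i$. One would like to recover $B$ by observation alone.

For Gaussian noise this fails by counting. The covariance has $N(N+1)/2$ entries, while $B$ has $N(N-1)$. Correlation in time does not help when all sources have the same kernel, because rotating the sources leaves their law unchanged. Existing results therefore restrict the graph, or use interventions, several environments or non-Gaussian noise.

Dezfouli, Bonilla and Nock (2017) proposed a Gaussian model, LatNet, which places no restriction on the graph, and used it to infer gene networks. They proved that its likelihood can be evaluated almost surely, and argued that the usual constraints for identifiability are eased. They did not show that different networks give different data. Without that, the direction of an inferred arc may only reflect the prior or the optimizer.

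**Main contribution.** We prove that LatNet is generically identifiable on every directed graph. The reason is the noise that each node adds to the signal it sends. With $G=(I-B)^{-1}$, the trends reveal only $GG^\top$. The transmission noise reaches the receivers but bypasses the sender's own output, so it also reveals $G+G^\top$. We show that these two matrices determine $G$ unless $G$ acts on some plane as a scaled rotation. Reversing such rotations accounts for all the ambiguity.

**Unknown hyperparameters.** In practice the kernel and the noise variances are fitted together with the network. We attach a plane curve to the data and show that a competing explanation produces a conic everywhere tangent to it. Such conics are rigid enough to exclude all competitors, for almost all weights on any graph with three disjoint arcs.

**Inference.** We give an estimator that uses only the covariances at lags zero and one. We prove polynomial sample and time bounds for random networks with expected degree at least $N^c$, for any fixed $c>0$, and arbitrary polynomially bounded mean weights.

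§2 sets out the model. §3 and §4 treat known and unknown hyperparameters, and §5 treats recovery from a finite sample. §6 discusses related work and §7 concludes. All proofs are in the appendix, §8.

## 2 Model Specification

A *network* is a real $N\times N$ matrix $B$ with zero diagonal and $I-B$ invertible. The observations are

$$y(t)=f(t)+\epsilon_y(t),\qquad f(t)=z(t)+B\,[f(t)+\epsilon_f(t)].$$

The coordinates of $z$ are independent centered Gaussian processes with a common kernel $\kappa$. The transmission noise $\epsilon_f(t)\sim\mathcal N(0,\sigma_f^2I)$ and the observation noise $\epsilon_y(t)\sim\mathcal N(0,\sigma_y^2I)$ are independent over time, of each other, and of $z$. Put

$$G=(I-B)^{-1},\qquad C=GG^\top,\qquad S=\tfrac12(G+G^\top).$$

Since $GB=G-I$, we have $f=Gz+(G-I)\epsilon_f$. Observations at $T$ times are thus centered Gaussian with covariance

$$\Sigma_y=C\otimes K_t+\Omega\otimes I,\qquad \Omega=\sigma_f^2(C-2S+I)+\sigma_y^2I, \tag{1}$$

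where $K_t$ is the $T\times T$ kernel matrix. This is the marginal covariance derived by Dezfouli et al. (2017). We call $(K_t,\sigma_f^2,\sigma_y^2)$ the hyperparameters, and assume throughout that the true ones satisfy:

**(H)** $\sigma_f^2>0$, and $K_t$ is not a multiple of the identity.

Two correlated time points are enough for the second condition. If either condition fails, $B$ enters (1) through a single symmetric matrix, and a complete network on $N\ge4$ nodes cannot be generically identifiable.

### 2.1 Prior over Network Parameters

For a directed graph $\mathcal D$, let $\mathbb R^{\mathcal D}$ be the space of matrices supported on its arcs. Cycles and reciprocal arcs are allowed. "Almost every" refers to Lebesgue measure on $\mathbb R^{\mathcal D}$. We also use the following sampling model.

**(M)** For $i\ne j$, $B_{ij}=A_{ij}W_{ij}$, where $A_{ij}\sim\mathrm{Bern}(p_{ij})$ and $W_{ij}\sim\mathcal N(\mu_{ij},\sigma_{ij}^2)$ are all independent.

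The prior used by Dezfouli et al., before relaxation, has $p_{ij}=1/2$, $\mu_{ij}=0$ and $\sigma_{ij}^2=2/N$.

### 2.2 Inference Task

The task is to recover $B$ without knowing its graph. In each identifiability statement the competitor is an arbitrary network. It need not be generic, sparse, or supported on $\mathcal D$.

## 3 Identifiability Given the Hyperparameters

A *rotor* of a real matrix is a unit eigenvector $v\in\mathbb C^N$ whose eigenvalue is not real and which satisfies $v^\top v=0$. The real and imaginary parts of $v$ are then orthogonal and of equal length, and the matrix acts on their span as a scaled rotation. The matrices $B$ and $G$ have the same rotors. If $Gv=gv$, the *reversal* of the rotor $v$ replaces $G$ by

$$G^v=G+(\bar g-g)(vv^*-\bar vv^\top). \tag{2}$$

This matrix is real, and it turns that plane in the opposite direction.

**Theorem 1.** *Fix hyperparameters satisfying (H). Two networks $B,B'$ give the same law of the observations if and only if $G'$ is obtained from $G$ by at most $N/2$ successive reversals. In particular, a network without rotors shares its law with no other network.*

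**Theorem 2.** *Every acyclic network is free of rotors. For every directed graph $\mathcal D$, almost every $B\in\mathbb R^{\mathcal D}$ is free of rotors. A network without rotors can be computed from $(S,C)$ by solving at most $N$ eigenvalue problems of order at most $2N$.*

(Proofs in §8.1 and §8.2.) The intermediate matrices in Theorem 1 may correspond to a $B$ with nonzero diagonal. The theorem also holds when such self-arcs are admitted, and absence of rotors is then necessary as well as sufficient for identifiability.

Exceptions do occur. A directed cycle of length at least three with equal weights has a normal matrix $B$, so it has the same law as the reversed cycle $B^\top$. Its non-real Fourier modes are rotors. By Theorem 2, almost every perturbation of its weights removes the ambiguity.

## 4 Identifiability with Unknown Hyperparameters

We now allow the competitor any kernel and any noise variances. Its kernel may contain a white component, so the data do not even separate trend from noise in advance.

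**Theorem 3.** *Let $\mathcal D$ contain three arcs with six distinct endpoints. There is a semialgebraic null set $\mathcal Z\subset\mathbb R^{\mathcal D}$ with the following property. Let $B\in\mathbb R^{\mathcal D}\setminus\mathcal Z$, and let $(K_t,\sigma_f^2,\sigma_y^2)$ satisfy (H). If a network $B'$ and arbitrary hyperparameters $(K_t',\sigma_f'^2,\sigma_y'^2)$ give the same $\Sigma_y$, then*

$$B'=B,\qquad K_t'=K_t,\qquad \sigma_f'^2=\sigma_f^2,\qquad \sigma_y'^2=\sigma_y^2 .$$

(Proof in §8.3.) Some condition on the graph is needed. Let $N$ be even and $\sigma_y^2>0$, and let $J$ be block diagonal with $2\times2$ quarter turns. The network $\alpha J$ has $C=I/(1+\alpha^2)$ and a scalar $\Omega$. For small $\alpha$ and suitable hyperparameters, it has the same law as the empty network.

**Corollary 4.** *Give $B$ the prior (M). Give the hyperparameters an independent prior under which $\sigma_f^2>0$ and $\kappa$ is stationary, with $\kappa(1)\ne0$ and $\kappa(h)\to0$ as $h\to\infty$. For prior-almost every parameter whose graph has three disjoint arcs, the posterior probability of the true adjacency matrix given $y(1),\dots,y(T)$ tends to one almost surely.*

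(Proof in §8.4.)

## 5 Efficient Recovery

In this section $\kappa$ is stationary and the hyperparameters are known. The covariances at lags zero and one are $R_0=\kappa(0)C+\Omega$ and $R_1=\kappa(1)C$. The estimator rests on the factorization

$$P(s):=s^2I-2sS+C=(sI-G)(sI-G^\top). \tag{3}$$

Each eigenvalue of $G$ is a multiple root of $\det P$, and the kernel of $P$ at that root supplies an eigenvector of $G^\top$.

**Algorithm 1.**

1. Compute the sample covariances $\hat R_0,\hat R_1$, and solve the two equations above for $\hat C$ and $\hat S$.
2. Compute the $2N$ eigenvalues of $\hat F=\begin{pmatrix}0&I\\-\hat C&2\hat S\end{pmatrix}$. Pair each with its nearest neighbor, and let $\hat g_1,\dots,\hat g_N$ be the midpoints of the pairs.
3. Let $\hat u_k$ be a unit vector minimizing $\|(\hat g_k^2I-2\hat g_k\hat S+\hat C)u\|$, and put $\hat U=[\hat u_1,\dots,\hat u_N]$.
4. Return the real part $\hat B$ of $\big(\hat U\,\mathrm{diag}(1-1/\hat g_k)\,\hat U^{-1}\big)^\top$.

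The running time is polynomial in $N$ and $T$. Under the hypotheses below, steps 2 and 3 are needed only to inverse polynomial accuracy. Matrix norms are operator norms.

**Theorem 5.** *For every $c\in(0,1)$ there are constants $N_0$ and $c'$ such that the following holds for $N\ge N_0$. Draw $B$ from (M) with all $p_{ij}\ge N^{c-1}$. Let $L\ge N$ satisfy*

$$|\mu_{ij}|\le L,\quad L^{-1}\le\sigma_{ij}\le L,\quad \min(\sigma_f^2,|\kappa(1)|)\ge L^{-1},\quad \sigma_f^2+\sigma_y^2+\sum_{h\in\mathbb Z}|\kappa(h)|\le L .$$

*Let $\varepsilon,\delta\in(0,1/2)$ and $T\ge (L/\delta)^{c'}\varepsilon^{-2}$. With probability at least $1-\delta-\exp(-N^{c/2})$ over the network and the observations, Algorithm 1 returns $\hat B$ with $\|\hat B-B\|\le\varepsilon$. If moreover $\varepsilon\le\delta/(30N^2L)$, then on the same event the arcs are exactly the entries with $|\hat B_{ij}|>\varepsilon$.*

(Proof in §8.5.) The means $\mu_{ij}$ are arbitrary within the bound $L$, and the spectral radius of $B$ may exceed one. The theorem covers the prior of §2.1, whose weights are too strong for the numerical stability bound in Theorem 3 of Dezfouli et al. (2017).

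## 6 Related Work

Peters and Bühlmann (2014) identify acyclic Gaussian models with equal error variances. Drton, Hollering and Wu (2023) give sufficient conditions for distinguishing cyclic equal-variance models without reciprocal arcs. The count in §1 prevents any extension of these results to all graphs. Lyapunov models, in which the graph is given and one covariance is observed, meet the same obstacle. See Dettling et al. (2023), and Garcez Vicente and Salehkaleybar (2026) for certain graphs with reciprocal arcs.

General cyclic networks have been identified from interventions (Hyttinen et al., 2012) or several environments (Rothenhäusler et al., 2015), and up to equivalence from non-Gaussian noise (Lacerda et al., 2008). Shafipour et al. (2026) identify directed graph filters from several input covariances. Second-order source separation (Belouchrani et al., 1997) requires sources with different spectra, whereas ours all have the same one. Theorem 1 is a transformational characterization in the spirit of Chickering (1995) and Ghassami et al. (2020). We know of no earlier identifiability theorem for LatNet. Nor do we know of one that covers every directed graph using a single Gaussian regime and only instantaneous effects.

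The closest algebraic work concerns real square factorizations of positive semidefinite matrix polynomials, such as (3). Hanselka and Sinn (2019) characterized when one exists. Gift and Woerdeman (2023) construct one from a skew-symmetric solution of a Riccati equation. The equation in §8.1 is of their type, and what we add is the description of all solutions by reversals.

Several tools are standard. The rank reduction in §8.1 is of Wedderburn type. Generic simplicity of nonzero eigenvalues is known in structured systems theory (Murota, 2000). Counting tangency conditions on a deformation is a usual device for plane curves (Caporaso and Harris, 1998). Corollary 4 uses the argument of Doob (1949), and Lemma 9 is a net argument of the kind used by Rudelson and Vershynin (2008).

Polynomial bounds on eigenvalue gaps and eigenvector conditioning are known for dense real perturbations (Jain et al., 2021; Banks et al., 2024) and sparse complex ones (Shah et al., 2024). We need real weights, a zero diagonal and a quantitative absence of rotors, so we give a separate proof based on Koebe's theorem.

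## 7 Conclusion & Discussion

Transmission noise supplies exactly the information that a Gaussian model of instantaneous feedback otherwise lacks. It turns an orthogonal group of ambiguities into reversals of rotors, and generic networks have no rotors. In LatNet, the direction and weight of every arc are then properties of the law of the data.

The results have limits. Like the model, they require a common kernel and common noise variances across nodes. Corollary 4 concerns the exact posterior and says nothing about a variational approximation. Theorem 5 assumes known hyperparameters and polynomially growing degrees, and we have not optimized its exponent. Polynomial sample bounds for bounded degrees, or for unknown hyperparameters, remain open.

## References

- J. Banks, J. Garza-Vargas, A. Kulkarni, N. Srivastava. Overlaps, eigenvalue gaps, and pseudospectrum under real Ginibre and absolutely continuous perturbations. *Ann. Inst. H. Poincaré Probab. Statist.*, 2024.
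- A. Belouchrani, K. Abed-Meraim, J.-F. Cardoso, E. Moulines. A blind source separation technique using second-order statistics. *IEEE Trans. Signal Process.*, 1997.
- L. Caporaso, J. Harris. Counting plane curves of any genus. *Invent. Math.*, 1998.
- D. M. Chickering. A transformational characterization of equivalent Bayesian network structures. *UAI*, 1995.
- P. Dettling, R. Homs, C. Améndola, M. Drton, N. R. Hansen. Identifiability in continuous Lyapunov models. *SIAM J. Matrix Anal. Appl.*, 2023.
- A. Dezfouli, E. V. Bonilla, R. Nock. Semi-parametric network structure discovery models. arXiv:1702.08530, 2017.
- J. L. Doob. Application of the theory of martingales. In *Le calcul des probabilités et ses applications*, 1949.
- M. Drton, B. Hollering, J. Wu. Identifiability of homoscedastic linear structural equation models using algebraic matroids. arXiv:2308.01821, 2023.
- A. L. Garcez Vicente, S. Salehkaleybar. Identifiability from stationary covariance in linear SDEs with reciprocal interactions and latent variables. arXiv:2610.31310, 2026.
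- A. Ghassami, A. Yang, N. Kiyavash, K. Zhang. Characterizing distribution equivalence and structure learning for cyclic and acyclic directed graphs. *ICML*, 2020.
- S. Gift, H. J. Woerdeman. Real factorization of positive semidefinite matrix polynomials. arXiv:2301.13776, 2023.
- C. Hanselka, R. Sinn. Positive semidefinite univariate matrix polynomials. *Math. Z.*, 2019.
- A. Hyttinen, F. Eberhardt, P. O. Hoyer. Learning linear cyclic causal models with latent variables. *JMLR*, 2012.
- V. Jain, A. Sah, M. Sawhney. On the real Davies' conjecture. *Ann. Probab.*, 2021.
- G. Lacerda, P. Spirtes, J. Ramsey, P. O. Hoyer. Discovering cyclic causal models by independent components analysis. *UAI*, 2008.
- K. Murota. *Matrices and Matroids for Systems Analysis*. Springer, 2000.
- J. Peters, P. Bühlmann. Identifiability of Gaussian structural equation models with equal error variances. *Biometrika*, 2014.
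- D. Rothenhäusler, C. Heinze, J. Peters, N. Meinshausen. backShift: learning causal cyclic graphs from unknown shift interventions. *NIPS*, 2015.
- M. Rudelson, R. Vershynin. The Littlewood–Offord problem and invertibility of random matrices. *Adv. Math.*, 2008.
- R. Shafipour, A. Buciulea, S. Segarra, A. G. Marques, G. Mateos. Directed graph topology inference via graph filter identification. arXiv:2606.27455, 2026.
- R. Shah, N. Srivastava, E. Zeng. Sparse pseudospectral shattering. arXiv:2411.19926, 2024.

## 8 Proofs and algorithms

### 8.1 Proof of Theorem 1

By (H), $K_t$ and $I$ are linearly independent and $\sigma_f^2>0$. So (1) shows that the two laws agree exactly when $C'=C$ and $S'=S$. The rest of the proof applies to any two real invertible matrices $G,G'$.

*Reversals preserve $S$ and $C$.* The correction in (2) is real and skew-symmetric, so $S$ is unchanged. Since $v^\top v=0$, the vectors $v,\bar v$ are orthonormal. Hence

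$$Q=I+(\bar g/g-1)vv^*+(g/\bar g-1)\bar vv^\top$$

is real and orthogonal. We have $G^v=GQ$, so $C$ is unchanged.

*Reversals suffice.* Suppose that $S'=S$, $C'=C$ and $D=G'-G\ne0$. Then $D$ is real and skew-symmetric, and $(G+D)(G^\top-D)=GG^\top$ gives

$$DG^\top-GD=D^2. \tag{4}$$

Thus $GD=D(G^\top-D)$, and the range of $D$ is invariant under $G$. Choose a unit eigenvector $v=Dx$ in the complexified range, with $Gv=gv$. If $g$ is real, take $v$ and $x$ real.

We have $x^\top D=-v^\top$ and $x^\top v=x^\top Dx=0$. Multiplying (4) by $x^\top$ on the left and $x$ on the right gives

$$-g\,v^\top x-g\,x^\top v=-v^\top v,$$

so $v^\top v=0$. Hence $g$ is not real, and $v$ is a rotor.

Now multiply (4) by $x^*$ and $x$. Using $x^*D=-v^*$ and $x^*v=-v^*x$, we obtain

$$(\bar g-g)\,v^*x=1 .$$

Put $D_1=G'-G^v=D-(\bar g-g)(vv^*-\bar vv^\top)$. The last identity and $v^\top x=0$ give $D_1x=0$, and so $D_1\bar x=0$. Also $\ker D\subset\ker D_1$, because $v^*$ and $v^\top$ vanish on $\ker D$. The vectors $x,\bar x$ are independent modulo $\ker D$, since their images $v,\bar v$ are independent. Therefore $\operatorname{rank}D_1\le\operatorname{rank}D-2$. Induction on the rank finishes the proof. ∎

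### 8.2 Proof of Theorem 2

An acyclic $B$ is nilpotent, so it has no non-real eigenvalue and no rotor.

*Generic weights.* Let $r$ be the largest number of nodes covered by disjoint cycles of $\mathcal D$. Expanding the determinant gives $\det(sI-B)=s^{N-r}q_B(s)$, with $q_B$ monic of degree $r$. Put weights only on a family of cycles attaining $r$. Then $q_B=\prod_k(s^{l_k}-w_k)$, where $l_k$ is the length of a cycle and $w_k$ is the product of its weights. The roots are distinct if the numbers $|w_k|^{1/l_k}$ are positive and distinct. So the discriminant of $q_B$ is not identically zero, and almost every $B$ has only simple nonzero eigenvalues.

Fix such a $B$ and let $\Delta$ range over positive diagonal matrices. The matrix $\Delta B\Delta^{-1}$ has a rotor only if $\sum_i\Delta_{ii}^2v_i^2=0$ for one of finitely many nonzero vectors $v$. This holds only for a null set of $\Delta$.

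The set $\mathcal R\subset\mathbb R^{\mathcal D}$ of matrices with a rotor is semialgebraic, hence measurable. By Fubini's theorem there is a $\Delta$ for which $\Delta^{-1}\mathcal R\Delta$ is null. Conjugation by $\Delta$ is a linear automorphism of $\mathbb R^{\mathcal D}$, so $\mathcal R$ is null.

*Computation.* Find a root $g$ of $\det P$ and a nonzero $u\in\ker P(g)$, real if $g$ is real. This is an eigenvalue problem of order $2N$. By (3), the vector $w=(gI-G^\top)u$ satisfies

$$Gw=gw,\qquad w^\top w=u^\top P(g)u=0 .$$

If $g$ is real, then $w$ is real and so $w=0$. Otherwise $w=0$ because there are no rotors. Hence $G^\top u=gu$.

We now know $G^\top$, and therefore also $G=2S-G^\top$, on $V=\mathrm{span}(\operatorname{Re}u,\operatorname{Im}u)$. In an orthonormal basis adapted to $V\oplus V^\perp$,

$$G=\begin{pmatrix}G_{11}&0\\G_{21}&G_{22}\end{pmatrix},$$

with $G_{11}$ and $G_{21}$ known. The block $G_{22}$ has symmetric part $S_{22}$ and satisfies $G_{22}G_{22}^\top=C_{22}-G_{21}G_{21}^\top$. A rotor of $G_{22}$ would be a rotor of $G$, so we may repeat the procedure on $G_{22}$. Finally $B=I-G^{-1}$. ∎

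### 8.3 Proof of Theorem 3

#### 8.3.1 Helper lemma on conics

Let $\Phi$ be a complex form in three variables. A *contact conic* of $\Phi$ is a smooth conic in $\mathbb P^2$, not contained in $\{\Phi=0\}$, on which $\Phi$ has only zeros of even order.

**Lemma 6.** *Suppose that the product $\Phi_0$ of the irreducible factors of $\Phi$ of odd multiplicity has degree $m\ge5$. If $\Phi(e)\ne0$, only finitely many contact conics of $\Phi$ pass through $e$.*

**Proof.** Since $\Phi/\Phi_0$ is a square, we may replace $\Phi$ by $\Phi_0$. Let $Z$ be the reduced curve $\{\Phi_0=0\}$.

The contact conics through $e$ form a constructible set. If it is infinite, it contains a holomorphic family $\Gamma_\epsilon=\{Q_\epsilon=0\}$, indexed by a disc, in which $\dot Q_\epsilon=\partial_\epsilon Q_\epsilon$ is never proportional to $Q_\epsilon$. Passing to a smaller disc around a general point, we may assume the following.

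- The distinct points $q_i(\epsilon)$ of $\Gamma_\epsilon\cap Z$ vary holomorphically, with constant even intersection multiplicities $k_i$.
- Each $q_i$ is either *fixed*, or it is *moving* and stays in the smooth part of $Z$.
- The order $j_i$ of $\dot Q_\epsilon$ along $\Gamma_\epsilon$ at $q_i$ is constant.

We have $\dot Q_\epsilon(e)=0$ and $e\notin Z$. Bézout's theorem therefore gives

$$\sum_i k_i=2m,\qquad \sum_i j_i\le3 . \tag{5}$$

At a moving point, take a local coordinate $\tau$ on $Z$. Then $Q_\epsilon|_Z$ is divisible by $(\tau-\tau_i(\epsilon))^{k_i}$, so $\dot Q_\epsilon|_Z$ vanishes to order at least $k_i-1$. The smooth branches $Z$ and $\Gamma_\epsilon$ have contact $k_i$, so the same bound holds along $\Gamma_\epsilon$. Thus $j_i\ge k_i-1\ge k_i/2$.

At a fixed point, take affine coordinates centered there in which $\Gamma_\epsilon$ is a graph $Y=f_\epsilon(X)$. Differentiating $Q_\epsilon(X,f_\epsilon(X))=0$ shows that $\partial_\epsilon f_\epsilon$ has order $j_i\ge1$ at $0$. So the Taylor coefficients of $f_\epsilon$ of order below $j_i$ are constant, and the one of order $j_i$ is not. If $j_i=1$, the tangent line varies, and $k_i$ equals the multiplicity of $Z$ at $q_i$.

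Let $r$ be the sum of $j_i$ over the fixed points. By (5), the moving points contribute at most $2(3-r)$ to $\sum k_i$. There are four cases.

(Case $r=0$.) Then $2m\le6$.

(Case $r=1$.) The fixed point contributes at most $m$, so $2m\le m+4$.

(Case $r=2$.) We claim that the fixed points contribute at most $m+1$, so that $2m\le m+3$. If there are two, apply Bézout's theorem to the line joining them, which is a component of $Z$ at most once. Their multiplicities on $Z$ then sum to at most $m+1$.

If there is one, choose the common tangent as $Y=0$. Then $f_\epsilon=a(\epsilon)X^2+\cdots$ with $a$ nonconstant. Hence $k_i$ is the least value of $\alpha+2\beta$ over the monomials $X^\alpha Y^\beta$ of $\Phi_0$. Since $Y^2\nmid\Phi_0$, some monomial has $\beta\le1$, and $k_i\le m+1$.

(Case $r=3$.) There are no moving points. All the $\Gamma_\epsilon$ contain the same subscheme $e+\sum j_iq_i$ of length four, so they lie in one pencil. They meet $Z$ only at base points of this pencil.

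Each component of $Z$ must then lie in a member of the pencil, since otherwise all but finitely many members would meet it outside the base points. The component avoids $e$, so it is a line in a singular member whose other line contains $e$. The pencil has a smooth member, and hence at most three singular ones. Thus $m\le3$.

In every case $m\le4$, a contradiction. ∎

#### 8.3.2 The exceptional set

Define

$$\mathsf N(x,y,z)=xI+y(B+B^\top)+zBB^\top,\qquad \Phi_B=\det\mathsf N .$$

Let $e=(1,0,0)$, $p=(1,-1,1)$ and $n=(2,-1,0)$. These vectors form a basis. Let $\Gamma_*$ be the conic $y^2=xz$, which contains $e$ and $p$. We take $\mathcal Z$ to be the set of $B\in\mathbb R^{\mathcal D}$ violating one of the following conditions.

- **(G1)** $I-B$ is invertible and $B$ has no rotor.
- **(G2)** $I$, $B+B^\top$ and $BB^\top$ are linearly independent.
- **(G3)** $B+B^\top$ has at least five simple eigenvalues.
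- **(G4)** No contact conic of $\Phi_B$ other than $\Gamma_*$ contains both $e$ and $p$.

By the Tarski–Seidenberg theorem, $\mathcal Z$ is semialgebraic. We show that it is null.

Condition (G1) holds almost everywhere by Theorem 2. Condition (G2) fails on an algebraic set, which is proper because (G2) holds when $B$ has a single arc.

For (G3), put weights $1,2,3$ on three disjoint arcs. Then $B+B^\top$ has the six simple eigenvalues $\pm1,\pm2,\pm3$, and nearby matrices also have at least six. The number of simple roots of the characteristic polynomial is constant outside a proper algebraic set. So (G3) holds almost everywhere.

Now fix $B$ satisfying (G3). The form $\Phi_B$ is monic in $x$, and $\Phi_B(x,1,0)$ has at least five simple roots. Each of them belongs to a factor of $\Phi_B$ of multiplicity one. Since $\Phi_B(e)=1$, Lemma 6 shows that $\Phi_B$ has finitely many contact conics through $e$.

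For $t\neq0$ we have $\Phi_{tB}(x,y,z)=\Phi_B(x,ty,t^2z)$, and this substitution preserves $e$ and $\Gamma_*$. If $tB$ violates (G4), then one of those finitely many conics, different from $\Gamma_*$, contains the point $(1,-t,t^2)$ of $\Gamma_*$. This can happen for only finitely many $t$. Thus the set violating (G4) meets almost every line through the origin in a finite set, and it is null by integration in polar coordinates.

#### 8.3.3 From the exceptional set to Theorem 3

Let $B\notin\mathcal Z$ and $H=I-B$. Then

$$HCH^\top=\mathsf N(e),\qquad H(2S)H^\top=\mathsf N(n),\qquad HH^\top=\mathsf N(p). \tag{6}$$

By (G2), the matrices $C$, $S$ and $I$ are linearly independent.

Suppose that $C\otimes K_t+\Omega\otimes I=C'\otimes K_t'+\Omega'\otimes I$. Apply to the second factor a linear functional that vanishes on $I$ but not on $K_t$. This gives $C'=aC$, and $a>0$ since both matrices are positive definite. Then $C\otimes(K_t-aK_t')=(\Omega'-\Omega)\otimes I$, so for some real $\nu$,

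$$K_t-aK_t'=\nu I,\qquad \Omega'=\Omega+\nu C. \tag{7}$$

The coefficient of $S$ in $\Omega+\nu C$ is $-2\sigma_f^2\ne0$. Hence $\Omega'$ is not scalar, and $\sigma_f'^2>0$. Solving (7) for $S'$ gives

$$2S'=2bS+\gamma I+\zeta C,\qquad b=\sigma_f^2/\sigma_f'^2>0,$$

for some real $\gamma,\zeta$. Let $P'$ be the polynomial (3) of the competitor. By (6),

$$HP'(s)H^\top=\mathsf N\big((s^2-\gamma s)\,p-bs\,n+(a-\zeta s)\,e\big).$$

Since $a,b\neq0$, the argument of $\mathsf N$ parametrizes a smooth conic. It passes through $e$ at $s=0$ and through $p$ at $s=\infty$. The determinant of the left side is $\det(H)^2\det(sI-G')^2$, a square of degree $2N$. So this is a contact conic of $\Phi_B$, and by (G4) it equals $\Gamma_*$.

At the point $Xp+Yn+Ze$ we have $y^2-xz=Y^2-XZ$. Therefore

$$b^2s^2=(s^2-\gamma s)(a-\zeta s)\quad\text{for all }s,$$

which forces $\gamma=\zeta=0$ and $a=b^2$. The matrix $G'/b$ thus has the same $S$ and $C$ as $G$. By (G1) and §8.1, $G'=bG$.

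Hence $I-B'=(I-B)/b$. Both networks have zero diagonal, so $b=1$, $a=1$ and $B'=B$. Finally, comparing the coefficients of $S$, $C$ and $I$ in (7) gives in turn $\sigma_f'^2=\sigma_f^2$, $\nu=0$ and $\sigma_y'^2=\sigma_y^2$. Then $K_t'=K_t$. ∎

### 8.4 Proof of Corollary 4

A stationary Gaussian process whose covariances tend to zero is ergodic. So $R_0$ and $R_1$ are almost sure limits of sample covariances.

Fix a graph $\mathcal D$ with three disjoint arcs. Let $\mathcal E$ be the event that $B$ has exactly this graph and $B\notin\mathcal Z$. Consider all pairs $(R_0,R_1)$ produced by such matrices $B$ with $\kappa(1)\ne0$ and $\sigma_f^2>0$. They form a semialgebraic set. By Theorem 3 with $T=2$, the event $\mathcal E$ occurs exactly when $(R_0,R_1)$ lies in this set.

Thus, up to a null set, $\mathcal E$ is measurable with respect to $y(1),y(2),\dots$. By martingale convergence its posterior probability tends to its indicator. There are finitely many graphs, and each $\mathcal Z$ has prior probability zero conditionally on its graph. ∎

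### 8.5 Proof of Theorem 5

Suppose that $B$ has distinct eigenvalues $\lambda_k$. Choose eigenvectors with $Bv_k=\lambda_kv_k$ and $B^\top u_k=\lambda_ku_k$, normalized by $\|u_k\|=1$ and $u_k^\top v_k=1$. Define the condition number

$$\mathcal K=\max\Big\{2N,\ \|B\|,\ \|v_k\|,\ \frac1{|1-\lambda_k|},\ \frac1{|\lambda_k-\lambda_l|},\ \frac{\|v_k\|^2}{|v_k^\top v_k|}\Big\},$$

where the maximum runs over all $k\ne l$. We first show that the algorithm is stable in terms of $\mathcal K$, and then bound $\mathcal K$ under (M).

#### 8.5.1 Stability of Algorithm 1

**Lemma 7.** *There is an absolute constant $c_1$ such that, if $\|\hat S-S\|,\|\hat C-C\|\le\eta\le\mathcal K^{-c_1}$, then $\|\hat B-B\|\le\mathcal K^{c_1}\eta$.*

**Proof.** We have $G=\sum_k g_kv_ku_k^\top$ with $g_k=1/(1-\lambda_k)$. Hence $\|G\|\le\mathcal K^3$ and $|g_k|\ge(1+\mathcal K)^{-1}$. The $g_k$ are separated by at least $d=\mathcal K^{-1}(1+\mathcal K)^{-2}$.

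*Eigenvalues.* Let $F$ be the matrix of step 2 formed from the true $S,C$. Direct multiplication gives

$$F=X\begin{pmatrix}G^\top&I\\0&G\end{pmatrix}X^{-1},\qquad X=\begin{pmatrix}I&0\\G^\top&I\end{pmatrix}.$$

So each $g_k$ is a double eigenvalue of $F$, and $\|(sI-F)^{-1}\|\le\mathcal K^{O(1)}$ on the circles $|s-g_k|=d/10$. For $c_1$ large, the same bound holds along the segment from $F$ to $\hat F$, by a Neumann series. Each circle thus encloses exactly two eigenvalues of $\hat F$, and step 2 pairs them. Moreover

$$2(\hat g_k-g_k)=\frac1{2\pi i}\oint s\,\operatorname{tr}\big[(sI-\hat F)^{-1}-(sI-F)^{-1}\big]\,ds,$$

so $|\hat g_k-g_k|\le\mathcal K^{O(1)}\eta$.

*Eigenvectors.* Since $P(g_k)u_k=0$, the minimizing property of $\hat u_k$ shows that $\xi=P(g_k)\hat u_k$ has norm at most $\mathcal K^{O(1)}\eta$. Put $w=(g_kI-G^\top)\hat u_k$. Then $(g_kI-G)w=\xi$, so

$$w=\alpha v_k+w',\qquad w'=\sum_{l\ne k}\frac{u_l^\top\xi}{g_k-g_l}\,v_l,\qquad \|w'\|\le\mathcal K^{O(1)}\eta .$$

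By the definition of $w$ we also have $v_k^\top w=0$. Therefore $|\alpha|\,|v_k^\top v_k|\le\|v_k\|\,\|w'\|$, which gives $\|w\|\le\mathcal K^{O(1)}\eta$.

Expanding $\hat u_k$ in the eigenvectors of $G^\top$ in the same way shows that it lies within $\mathcal K^{O(1)}\eta$ of the line $\mathbb Cu_k$. The output does not depend on the phases of the $\hat u_k$. So we may assume $\|\hat U-U\|\le\mathcal K^{O(1)}\eta$, where $U=[u_1,\dots,u_N]$.

The rows of $U^{-1}$ are the $v_k^\top$, so $\|U^{-1}\|\le\mathcal K^2$. The claim follows from $B^\top=U\,\mathrm{diag}(1-1/g_k)\,U^{-1}$. ∎

#### 8.5.2 Helper bounds for the graph and the eigenvectors

Put $\Lambda=L/\delta$. From now on, implied constants may depend on $c$.

**Lemma 8.** *For large $N$ there are integers $1=s_0\le\dots\le s_\ell$, with $\ell=O(1)$, such that with probability at least $1-\exp(-N^{c/2})$:*

*(a) for $r<\ell$, every set of $s_r$ nodes has at least $4s_{r+1}$ out-neighbors and at least $4s_{r+1}$ in-neighbors;*

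*(b) for any two sets of $s_\ell$ nodes, there is an arc from the first to the second;*

*(c) the nodes can be covered by disjoint cycles.*

**Proof.** The properties are monotone, so assume $p_{ij}=\rho=N^{c-1}$. Put $d=\lfloor N^c/64\rfloor$ and $s_*=\lfloor1/\rho\rfloor$. Let $s_{r+1}=\min(ds_r,s_*)$ until $s_*$ is reached, and end with $s_\ell=ds_*\ge N/256$.

Consider a set of $s\le s_*$ nodes. Each of the at least $N/2$ other nodes is an out-neighbor independently, with probability at least $\rho s/2$. By Chernoff's bound there are at least $N^cs/8\ge4ds$ out-neighbors, except with probability $\exp(-N^cs/32)$. The same holds for in-neighbors. A union bound over the at most $N^s$ sets of each size proves (a). Property (b) fails with probability at most $4^N\exp(-\rho s_\ell(s_\ell-1))$. For large $N$ these bounds sum to less than $\exp(-N^{c/2})$.

Property (c) follows from (a) and (b) by Hall's theorem. Indeed, by (a), a set of at most $s_\ell$ nodes has at least as many out-neighbors, and in-neighbors, as members. Suppose a larger set $X$ had fewer than $|X|$ out-neighbors, and let $Y$ be the set of nodes that are not out-neighbors of $X$. Then $N-|X|<|Y|$, and $|Y|<s_\ell$ by (b). But the in-neighbors of $Y$ lie outside $X$, a contradiction. ∎

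We condition on such a graph. By (c) and §8.2, the discriminant of $\det(sI-B)$ is a nonzero polynomial in the weights. In particular the eigenvalues are almost surely distinct. Each weight has density at most $L/\sqrt{2\pi}$. By Markov's inequality, $\|B\|\le M:=5NL/\sqrt\delta$ except with probability $\delta/10$.

**Lemma 9.** *There is $\tau=\Lambda^{-O(1)}$ such that, outside an event of probability $\delta/10$, if $\|B\|\le M$ then every unit eigenvector of $B$ or $B^\top$ has at least $s_\ell$ coordinates of modulus at least $\tau$.*

**Proof.** We treat $B$, as the argument for $B^\top$ is the same. A unit vector has $s_0=1$ coordinate of modulus at least $\tau_0=N^{-1/2}$. Given $\tau_r$, put

$$k=s_{r+1},\qquad \eta=\frac{\delta\,\tau_r^3}{22500\,\ell NM^2L^3},\qquad \tau_{r+1}=\frac{\eta}{M\sqrt N}.$$

For each set $J$ of $k$ nodes, fix an $(\eta/M)$-net of the unit ball of $\mathbb C^J$ with at most $(3M/\eta)^{2k}$ points.

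Suppose a unit eigenvector $v$ has $s_r$ coordinates of modulus at least $\tau_r$, but fewer than $k$ of modulus at least $\tau_{r+1}$. Choose $J$ containing all the latter, and a net point $x$ within $\eta/M$ of the restriction of $v$ to $J$. Then $\|x-v\|\le2\eta/M$, and $x$ has $s_r$ coordinates of modulus at least $\tau_r/2$. For $i\notin J$ we have $|(Bv)_i|\le M\tau_{r+1}\le\eta$. Hence $|(Bx)_i|\le3\eta$ for all $i\notin J$.

Now fix $J$ and such an $x$. By Lemma 8(a), at least $3k$ rows $i\notin J$ contain a weight $B_{ij}$ with $|x_j|\ge\tau_r/2$. Given the other weights, $|(Bx)_i|\le3\eta$ confines $B_{ij}$ to an interval of length at most $12\eta/\tau_r$. The rows are independent. So a union bound over $J$ and $x$ gives probability at most

$$\Big[N\,(3M/\eta)^2\,(5L\eta/\tau_r)^3\Big]^k=\Big(\frac{\delta}{20\ell}\Big)^k\le\frac{\delta}{20\ell}.$$

Sum over $r<\ell$ and over $B$ and $B^\top$, and take $\tau=\tau_\ell$. ∎

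**Lemma 10.** *Let $r_0=\delta/(20N^3L)$. With probability at least $1-\delta/10$, for every $k$ and every arc $j\to i$,*

$$\min\Big(|\lambda_k-1|,\ \min_{l\ne k}|\lambda_k-\lambda_l|\Big)\ \ge\ \frac{r_0}4\,\big|(u_k)_i(v_k)_j\big| .$$

**Proof.** Fix an arc and condition on the other weights. The characteristic polynomial is affine in $B_{ij}$. So the product of its discriminant and $\det(I-B)$ is almost surely a nonzero polynomial in $B_{ij}$ of degree less than $2N$. With probability at least $1-2NLr_0$, the weight $B_{ij}$ is at distance at least $r_0$ from all complex roots of that polynomial. By a union bound, this holds for all arcs with probability at least $1-\delta/10$.

On this event, consider $B+te_ie_j^\top$ for complex $|t|<r_0$. Its eigenvalues $\lambda_k(t)$ are distinct, different from $1$, and holomorphic in $t$. Also $\lambda_k'(0)=(u_k)_i(v_k)_j$, and we may assume that this is nonzero.

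Suppose that $\lambda_k(t_1)=\lambda_l(t_2)=s$ with $t_1\ne t_2$, where $l=k$ is allowed. The characteristic polynomial at $s$ is affine in $t$ and vanishes twice, so $s$ is an eigenvalue for every $t$. Since the eigenvalues stay distinct, $\lambda_k(t)\equiv s$. This contradicts $\lambda_k'(0)\ne0$.

Hence $\lambda_k(\cdot)$ is injective, and its image omits $1$ and every $\lambda_l(0)$ with $l\ne k$. By Koebe's quarter theorem, the image of an injective holomorphic function $h$ on $\{|t|<r_0\}$ contains the open disc of radius $r_0|h'(0)|/4$ about $h(0)$. The claim follows. ∎

**Lemma 11.** *With probability at least $1-\delta/10$, every eigenvector $v$ of $B$ satisfies $|v^\top v|\ge\Lambda^{-O(1)}\|v\|^2$.*

**Proof.** Fix a node $j$. Let $\mathcal E_j$ be the set of matrices having an eigenvector with $v_j\neq0$ and $|v^\top v|\le\eta|v_j|^2$. For $0\le\theta\le\theta_0\le1$, let $\Delta_\theta$ multiply coordinate $j$ by $e^\theta$, and put $B_\theta=\Delta_\theta B\Delta_\theta^{-1}$.

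This rescales at most $2N$ weights by $e^{\pm\theta}$. For each of them, the Kullback–Leibler divergence between the new and the old Gaussian law is $O(\theta^2L^4)$. By Pinsker's inequality, the laws of $B_\theta$ and $B$ differ in total variation by $O(\theta_0\sqrt NL^2)$.

The eigenvectors of $B_\theta$ are the vectors $\Delta_\theta v$. For fixed $B$ with distinct eigenvalues, $B_\theta\in\mathcal E_j$ therefore requires

$$\Big|e^{2\theta}+\sum_{i\ne j}v_i^2/v_j^2\Big|\le e^2\eta$$

for one of $N$ vectors $v$. The set of such $\theta$ has measure at most $Ne^2\eta$. Averaging over $\theta\in[0,\theta_0]$ gives

$$\mathbb P(B\in\mathcal E_j)\le Ne^2\eta/\theta_0+O(\theta_0\sqrt NL^2).$$

Choose $\theta_0$ and then $\eta$, both of size $\Lambda^{-O(1)}$, so that this is at most $\delta/(10N)$. Take a union bound over $j$, and apply the result at a largest coordinate of $v$, where $|v_j|^2\ge\|v\|^2/N$. ∎

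#### 8.5.3 From the helper bounds to Theorem 5

Assume that $\|B\|\le M$ and that the conclusions of Lemmas 9–11 hold. By Lemma 9 and Lemma 8(b), for every $k$ there is an arc $j\to i$ with $|(u_k)_i(v_k)_j|\ge\tau^2\|v_k\|$. Lemma 10 then gives

$$1+M\ \ge\ \min\Big(|\lambda_k-1|,\ \min_{l\ne k}|\lambda_k-\lambda_l|\Big)\ \ge\ \frac{r_0\tau^2}4\|v_k\|\ \ge\ \frac{r_0\tau^2}4 .$$

This bounds $\|v_k\|$ from above and the gaps from below. Together with Lemma 11, it yields $\mathcal K\le\Lambda^{O(1)}$.

Condition on such a $B$. The covariances at lags $h\ne0$ are $R_h=\kappa(h)C$, so $\sum_h\|R_h\|^2\le\Lambda^{O(1)}$. By Isserlis' formula, each entry of the unbiased estimates $\hat R_0,\hat R_1$ has variance at most $2(T-1)^{-1}\sum_h\|R_h\|^2$. Step 1 divides only by $\kappa(1)$ and $\sigma_f^2$. So Chebyshev's inequality and a union bound give

$$\|\hat S-S\|,\ \|\hat C-C\|\le\Lambda^{O(1)}T^{-1/2}$$

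except with probability $\delta/10$. For $c'$ large enough, Lemma 7 yields $\|\hat B-B\|\le\varepsilon$.

Finally, except with probability $\delta/10$, every arc has weight of modulus at least $\delta/(10N^2L)$. When $\varepsilon\le\delta/(30N^2L)$, thresholding $\hat B$ at $\varepsilon$ then recovers the graph exactly. The exceptional events have total probability at most $\delta+\exp(-N^{c/2})$. ∎
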